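\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\cO}{\mathcal O}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\gr}{\operatorname{gr}}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\eproof}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Smallest Hermitian and symmetric linearizations of generic two-parameter matrix polynomials}
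\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} Let $Q(\lam,\mu)$ be an $n\times n$ matrix polynomial of total degree $d\ge2$, with $dn\ge3$. For almost every Hermitian $Q$ we determine exactly the smallest order of a Hermitian linearization, in the sense of unimodular equivalence. The answer depends only on how the inertia of the leading form of $Q$ varies. For $d=2$ it takes every value from $2n$ to $3n$. For fixed $d\ge3$ its largest value is $dn+\Theta(\sqrt n)$ if $d$ is odd and $(d+1)n+\Theta(\sqrt n)$ if $d$ is even. For almost every complex symmetric $Q$, the smallest symmetric linearization has order $dn+d-1$. As a consequence we decide, for almost every pair of such polynomials, whether their two-parameter eigenvalue problem has a nonsingular linearization with the same structure.\\

\noindent\textbf{Key words:} two-parameter matrix polynomial, structured linearization, sign characteristic, two-parameter eigenvalue problem, determinantal representation\\

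\noindent\textbf{AMS classification:} 15A22, 15A18, 15B57, 14H50, 65F15

\section{Introduction}

This paper is about matrix polynomials in two scalar parameters,
\[
Q(\lam,\mu)=\sum_{i+j\le d}\lam^i\mu^jA_{ij},\qquad A_{ij}\in\C^{n\times n}.
\]
We call $Q$ Hermitian, or symmetric, if all its coefficients are. The terms of degree $d$ make up the \emph{leading form} $Q_d$. A \emph{linearization} of $Q$ is a pencil $A+\lam B+\mu C$ that is unimodularly equivalent to $Q\oplus I$. Linearizations are used to solve the polynomial two-parameter eigenvalue problem
\begin{equation}\label{pep}
Q_1(\lam,\mu)x_1=0,\qquad Q_2(\lam,\mu)x_2=0,
\end{equation}
which arises, for instance, from delay equations \cite{JH,MP,HMP}. Pencils of orders $m_1,m_2$ turn (\ref{pep}) into generalized eigenvalue problems of order $m_1m_2$, and these inherit the symmetry of the pencils. One therefore wants linearizations that are both small and structured.

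With one parameter the two aims do not conflict. A regular Hermitian or symmetric polynomial has a structured linearization of order $dn$ \cite{HMMT}, which lies in the vector spaces of Mackey et al.\ \cite{MMMM}. Adhikari \cite{Adh} extended the vector space approach to quadratic two-parameter polynomials. His pencils have order $3n$, and he showed that the resulting eigenvalue problems are singular; see \cite{BB} for the Newton basis. For arbitrary degree, Boralevi et al.\ \cite{BDDHP} give unstructured pencils of order $(2d-1)n$, and Plestenjak \cite{Ple} constructs determinantal representations of order $d$ for square-free scalar polynomials. The symmetric representations of Quarez \cite{Qua} have order $d^2/4+O(d)$ for $n=1$. Structured realizations of matrix functions as Schur complements are constructed in \cite{SW,EOW}.

The classical theory of Dixon \cite{Dix}, Vinnikov \cite{Vin} and Beauville \cite{Bea} describes the structured pencils of order $dn$ that have the same determinant as $Q$. Such a pencil is in general not a linearization, because a linearization must also have the same cokernel as $Q$. To our knowledge the smallest order of a structured linearization has not been determined, even for $d=2$.

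We determine it for almost all Hermitian $Q$ and almost all complex symmetric $Q$, whenever $d\ge2$ and $dn\ge3$ (Theorems \ref{thm:H} and \ref{thm:S}). The lower bounds hold for all structured linearizations, with no ansatz or block pattern imposed. Complex symmetry costs exactly $d-1$ rows beyond $dn$, whatever $n$ is. The cost of Hermitian symmetry has two terms. The first is present in even degree and equals the oscillation of the inertia of $Q_d$. The second is present when $d\ge3$ and all eigenvalues of $Q_d$ are real. It depends on how often their sign characteristic changes, and can be as large as about $d\sqrt n$.

Two one-variable results are forerunners of the quadratic case. The extreme inertia indices govern the size of factorizations of Hermitian matrix polynomials \cite{RR,DH}. Also, positive semidefinite real symmetric matrices of binary forms factor through dimension $n+1$, a bound due to Leep; see \cite{BPSV}. Our method uses the classical correspondence between pencils and sheaves without cohomology \cite{Bea}. We apply it to the union of the curve $\det Q=0$ with a multiple of the line at infinity, and find the least possible multiplicity.

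\section{Structured linearizations for two-parameter matrix polynomials}

Throughout, $d\ge2$ and $N=dn\ge3$. We write
\[
d=2e+1+\eps,\qquad \eps\in\{0,1\},
\]
so that $\eps=1$ exactly when $d$ is even. The following is the definition of \cite{MP,Adh}, without the requirement that $n$ divide the order.

\begin{definition}
An $m\times m$ pencil $L(\lam,\mu)=A+\lam B+\mu C$ is a linearization of $Q$, of order $m$, if $P_1LP_2=Q\oplus I_{m-n}$ for some matrix polynomials $P_1,P_2$ with nonzero constant determinants.
\end{definition}

We homogenize $Q$ with a third variable $z$ and put $q=\det Q$. In $\PP^2$ let $\Gamma$ be the curve $q=0$, let $\ell$ be the line $z=0$, and let
\[
\cF=\operatorname{coker}\big(Q:\cO(-d)^n\to\cO^n\big).
\]
If $\Gamma$ is smooth, then $\cF$ is a line bundle on $\Gamma$.

\begin{definition}
The polynomial $Q$ is generic if the following hold.
\begin{enumerate}
\item[(G1)] $\Gamma$ is smooth and meets $\ell$ in $N$ distinct points $p_1,\dots,p_N$.
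\item[(G2)] For $0\le j<d$, a section of $\cF(j)$ that vanishes at $n(j+1)$ of the $p_i$ vanishes at all of them.
\item[(G3)] No nonzero divisor supported on the $p_i$ is principal.
\item[(G4)] If $D$ is supported on the $p_i$, $\chi(\cF(D))=0$ and $i\ne j$, then $H^0(\cF(D+rp_i-rp_j))=0$ for some integer $r$.
\end{enumerate}
\end{definition}

Almost every Hermitian, real symmetric or complex symmetric $Q$ is generic, with respect to Lebesgue measure. This is Proposition \ref{prop:gen} in the Appendix.

The points $p_i$ are the roots of $\det Q_d$. Let $Q$ be Hermitian and satisfy (G1). Away from these roots, let $\nu(\theta)$ be the number of positive eigenvalues of $Q_d(\cos\theta,\sin\theta)$. This is a step function with jumps $\pm1$. Put
\[
\omega=\max\nu-\min\nu .
\]
If all the roots are real, list the jump points in $[0,\pi)$ as $\theta_1<\dots<\theta_N$ and set $\theta_{N+1}=\theta_1+\pi$. Then put
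\[
s=\#\{i\le N:\ \mbox{the jumps at $\theta_i$ and $\theta_{i+1}$ have opposite signs}\}.
\]
The value $\nu(\theta+\pi)$ is $\nu(\theta)$ for even $d$ and $n-\nu(\theta)$ for odd $d$. Hence $s\ge1$ and $s\equiv d\pmod 2$.

\begin{theorem}\label{thm:H}
Let $Q$ be generic and Hermitian, with $d\ge2$ and $dn\ge3$. The smallest order of a Hermitian linearization of $Q$ is
\[
dn+\eps\,\omega+2a .
\]
Here $a=0$ if $\det Q_d$ has a nonreal root. Otherwise $a$ is the least integer such that
\begin{equation}\label{defa}
a\ge e\qquad\mbox{and}\qquad a(a+s+\eps)\ge n\,e(e+1).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:S}
Let $d\ge2$ and $dn\ge3$. For almost every complex symmetric $Q$, the smallest order of a complex symmetric linearization is $dn+d-1$.
\end{theorem}

\begin{example}\rm
For $d=2$ we have $a=0$, so the smallest Hermitian order is $2n+\omega$. Every $\omega\in\{0,\dots,n\}$ occurs on an open set. To see this, take $Q_d$ diagonal, with entries $\lam^2-j\mu^2$ for $j\le\omega$ and $\lam^2+j\mu^2$ for $j>\omega$. The order $3n$ used in \cite{Adh,MP} is the smallest Hermitian order of a generic $Q$ exactly when $Q_d$ takes both a positive definite and a negative definite value.
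\end{example}

\begin{example}\label{ex:hyp}\rm
Let $Q_d$ be diagonal with entries $\prod_{j=1}^d(\lam-u_{ij}\mu)$, where the numbers $u_{ij}\in(j,j+1)$ are distinct. Then all roots are real, $\omega=n$ and $s=d$. The same holds for all nearby Hermitian polynomials. For generic cubics of this type with $n=100$, the smallest Hermitian order is $326$. For a generic Hermitian cubic with $n=100$ and a nonreal root, it is $300$.
\end{example}

We always have $\omega\le n$ and $a\le\lceil\sqrt{ne(e+1)}\,\rceil$. In Example \ref{ex:hyp} we have $a\ge\sqrt{ne(e+1)}-(d+1)/2$. This gives the worst case.

\begin{corollary}
The maximum, over generic Hermitian $Q$, of the smallest order of a Hermitian linearization is $(d+\eps)n+2\sqrt{e(e+1)n}+O(d)$.
\end{corollary}

The rest of this section proves the two theorems.

\subsection{Linearizations as lattices}

In the Hermitian case a bar conjugates points and coefficients, and $*$ is the conjugate transpose. In the symmetric case the bar is the identity, $*$ is the transpose, and every point counts as real. The word \emph{structured} covers both cases.

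After a real rotation of $(\lam,\mu)$ we may assume that $(1:0:0)\notin\Gamma$. We compute near $\ell$ in the chart $\mu=1$, with coordinates $u=\lam/\mu$ and $t=z/\mu$. Thus $p_i=(u_i,0)$. A prime denotes $d/du$ along $\ell$.

In the Hermitian case, let $\nu_+(u)$ be the number of positive eigenvalues of $Q_d(u,1)$, and let $\sigma_i=\pm1$ be its jump at a real root $u_i$. If all roots are real, we number them increasingly. We also choose the rotation so that $u=\infty$ lies in one of the gaps counted by $s$. The sequence $\sigma_1,\dots,\sigma_N$ then consists of exactly $s$ runs of equal signs.

Let $K$ be the space of homogeneous rational functions of degree $-3$ in $\lam,\mu,z$. The \emph{polar part} of an element of $K$ along a curve is its class modulo the elements with no pole along that curve. Let $V_\Gamma$ be the space of rational sections of $\cF$, with the form
\[
\langle x,\tilde x\rangle_\Gamma=\mbox{polar part of } z^{d-3}\,\tilde x^*Q^{-1}x \mbox{ along }\Gamma .
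\]
Let $V_\ell$ be a module of finite length over the local ring of $\PP^2$ along $\ell$. Suppose it carries a nondegenerate structured form $\langle\,,\rangle_\ell$ with values in the polar parts along $\ell$. The ring is a discrete valuation ring with parameter $t$, so $V_\ell$ is a direct sum of cyclic modules. We call these \emph{blocks}, and call their lengths \emph{sizes}. Let $V$ be the orthogonal sum $V_\Gamma\oplus V_\ell$.

\begin{definition}
A lattice in $V$ is a coherent sheaf $\cG$ of pure dimension one, with generic stalks $V_\Gamma$ and $V_\ell$, that coincides with $\cF$ off $\ell$. We regard its sections as elements of $V$. A pair $x,\tilde x\in V$ is integral at a point $p$ if, near $p$, some element of $K$ has the polar parts $\langle x,\tilde x\rangle_\Gamma$ and $\langle x,\tilde x\rangle_\ell$ and no other poles. The dual lattice is given by
\[
\cG^\vee_p=\{x:\ x,\tilde x\mbox{ is integral at $p$ for all }\tilde x\in\cG_{\bar p}\}.
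\]
We call $\cG$ integral if $\cG\subseteq\cG^\vee$, and self-dual if $\cG=\cG^\vee$.
\end{definition}

Up to conjugation, $\cG^\vee$ is $\mathcal Hom(\cG,K/\cO(-3))=\mathcal Ext^1(\cG,\cO(-3))$. This functor is an exact duality on sheaves of pure dimension one \cite[\S1.1]{HL}, and it interchanges $h^0$ and $h^1$ by Serre duality. Exactness gives two standard facts for a self-dual $\cG$ and a submodule $P\subseteq V$.
\begin{enumerate}
\item[(D1)] The sheaves $\cG\cap P$ and $\cG/(\cG\cap P^\perp)$ are dual to each other.
\item[(D2)] If $P\subseteq P^\perp$, then $(\cG\cap P^\perp)/(\cG\cap P)$ is self-dual in $P^\perp/P$.
\end{enumerate}
We identify $\cF(j)$ with $\cF(j\sum p_i)\subset V_\Gamma$. For $D=\sum b_ip_i$, the presentation of $\cF$ and its dual give
\begin{equation}\label{dualF}
\cF(D)^\vee=\cF\Big(\sum(d-3-b_i)\bar p_i\Big),\qquad
\chi(\cF(D))=\frac12\sum(2b_i+3-d).
\end{equation}

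We shall use two local computations. First, at a real $p_i$ choose a constant vector $\xi_i$ that generates $\cF$, and put $\gamma_i=\xi_i^*\operatorname{adj}(Q)\xi_i$. Then
\begin{equation}\label{local}
\langle t^{-b}\xi_i,t^{-b}\xi_i\rangle_\Gamma=\frac{\gamma_i}{t^{2b+3-d}\,q}.
\end{equation}
In the Hermitian case $\gamma_i$ is real, and
\begin{equation}\label{sign}
\operatorname{sign}\big(\gamma_i(p_i)/q'(u_i)\big)=\sigma_i .
\end{equation}
Indeed, this quotient is the residue of $\xi_i^*Q_d^{-1}\xi_i$ at $u_i$. It equals $|v^*\xi_i|^2/(v^*Q_d'v)$, where $v$ spans $\ker Q_d(u_i,1)$.

Second, let $h_1,h_2$ be regular at $p_i$.
\begin{enumerate}
\item[(D3)] If $h_1\equiv h_2 \bmod (q,t^k)$, then the polar parts $h_1/(t^kq)$ along $\Gamma$ and $h_2/(t^kq)$ along $\ell$ come from one function with no other poles near $p_i$.
\end{enumerate}
To see this, write $h_1-h_2=qr_1+t^kr_2$ and take $(h_1-qr_1)/(t^kq)$.

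\begin{lemma}\label{lem:dict}
Let $Q$ be generic and structured.
\begin{enumerate}
\item[(a)] A structured linearization of order $N+c$ yields a module $V_\ell$ of length $c$ and a self-dual lattice $\cG$ with $H^0(\cG)=H^1(\cG)=0$.
\item[(b)] If $V_\ell$ has length $c$ and $\cG$ is an integral lattice with $H^0(\cG)=H^1(\cG)=0$, then $Q$ has a structured linearization of order $N+c$.
\end{enumerate}
\end{lemma}

\pf Put $m=N+c$.

(a) Homogenize $L$ and let $\cG=\operatorname{coker}(L:\cO(-2)^m\to\cO(-1)^m)$. This sheaf has no cohomology and is self-dual for the form $\tilde x^*L^{-1}x$. Its generic stalk along $\ell$ has length $c$, because $\det L$ is a constant multiple of $z^cq$. Off $\ell$ it is isomorphic to $\cF$. The two perfect forms on this line bundle differ by a unit on $\Gamma\setminus\ell$. By (G3) the unit is a constant, which is real in the Hermitian case. We remove it by scaling $L$.

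(b) A sheaf of pure dimension one on $\PP^2$ without cohomology has a resolution
\[
0\to\cO(-2)^m\stackrel{L}{\longrightarrow}\cO(-1)^m\to\cG\to0,
\]
where $m$ is the degree of its support counted with multiplicity \cite[Proposition 1.11]{Bea}. Let $g_1,\dots,g_m$ be the corresponding basis of $H^0(\cG(1))$. The lattice is integral and $H^0(\cO(-1))=H^1(\cO(-1))=0$. Hence there is a unique rational function $R_{ij}$ of degree $-1$ with the polar parts $\langle g_j,g_i\rangle$ and no other poles. By uniqueness $R^*=R$.

The columns of $L$ are relations among the $g_j$, so $M=RL$ has no poles and is constant. If $v^*M=0$ for a constant vector $v$, then $v^*R=0$. In that case $\sum v_ig_i$ is orthogonal to all of $V$, and so $v=0$. Thus $M$ is invertible, and $R^{-1}=LM^{-1}$ is a structured pencil. For $z=1$ it has the same cokernel as $Q$. Since $m\ge N\ge n+2$, it is a linearization by Lemma \ref{lem:fit} of the Appendix.
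\eproof

\subsection{Lower bounds for the order}

Let $\cG$ be self-dual, and let $k$ be the largest block size of $V_\ell$, with $k=0$ if $V_\ell=0$. The projection of $\cG$ to $V_\Gamma$ has the form $\cF(\sum b_ip_i)$. By (D1) its dual is the subsheaf $\cG\cap V_\Gamma$, which contains $t^k$ times the projection near each $p_i$. So (\ref{dualF}) gives
\begin{equation}\label{delta}
0\le\delta_i\le k\quad\mbox{at every real $p_i$, where }\delta_i=2b_i+3-d .
\end{equation}

\begin{lemma}\label{lem:long}
If all $p_i$ are real and $H^0(\cG)=0$, then $k\ge d-1$.
\end{lemma}

\pf Since $H^0(\cF)\ne0$, the sheaf $\cG\cap V_\Gamma$ does not contain $\cF$. Hence $d-3-b_i<0$ for some $i$, which means $\delta_i\ge d-1$.
\eproof

Together with Lemma \ref{lem:dict}(a) and Proposition \ref{prop:gen}, this proves the lower bound in Theorem \ref{thm:S}. For the rest of this subsection $Q$ is Hermitian. We need a form of the classical Cauchy index inequality.

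\begin{lemma}\label{lem:jump}
Let $\Psi(u)$ be a matrix function that is meromorphic near $u_0\in\R$ and Hermitian for real $u$, with $\det\Psi\not\equiv0$. Let $J$ be the jump at $u_0$ of its number of positive eigenvalues, and let $\sigma=\pm1$. Suppose that $\Psi$ is holomorphic at $u_0$, or has a simple pole with a residue of rank one and sign $\sigma$. Then $\sigma J\ge-\ord_{u_0}\det\Psi$. Moreover, if $\ord_{u_0}\det\Psi=-1$, then $J=\sigma$.
\end{lemma}

\pf In the holomorphic case $|J|\le\dim\ker\Psi(u_0)\le\ord_{u_0}\det\Psi$. Otherwise a constant congruence moves the pole into the first diagonal entry. This entry contributes $\sigma$ to $J$ and $-1$ to the order. Its Schur complement is holomorphic, so the first case applies to it.
\eproof

Assume $k\ge1$ and let $r$ be the number of blocks of size $k$. Put
\[
P=t^{k-1}V_\ell,\qquad \cE=\cG/(\cG\cap P^\perp),\qquad
\psi(x,\tilde x)=\big(z^k\langle x,\tilde x\rangle_\ell\big)\big|_\ell .
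\]
We have $P^\perp=V_\Gamma\oplus\ker t^{k-1}$. Therefore $\cE$ is a vector bundle of rank $r$ on $\ell$, and $\psi$ is a generically nondegenerate rational Hermitian form on $\cE$ with values in $\cO_\ell(k-3)$.

\begin{lemma}\label{lem:top}
The form $\psi$ is regular away from the $p_i$. At a real $p_i$ it is regular if $\delta_i<k$. If $\delta_i=k$, it has a simple pole there, with a residue of rank one and sign $\sigma_i$. If all $p_i$ are real, then
\[
2\chi(\cE)\le
\begin{cases}
r(k-1+s),& k\equiv d-1\pmod2,\\
r(k-1),&\mbox{otherwise.}
\end{cases}
\]
\end{lemma}

\pf Regularity away from the $p_i$ follows from integrality. Let $x,\tilde x$ be sections of $\cG$ at a real $p_i$, with projections $\alpha t^{-b_i}\xi_i$ and $\beta t^{-b_i}\xi_i$. Their pairing is represented by $g/(t^kq)$ with $g$ regular, and $\psi(x,\tilde x)=(g/q)|_\ell$. By (\ref{local}) we have $g=t^{k-\delta_i}\alpha\bar\beta\gamma_i$ on $\Gamma$. Evaluating at $p_i$ and using (\ref{sign}) gives the assertions about poles.

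Now $\det\psi$ is a rational section of a line bundle of degree $r(k-3)-2\deg\cE$. Hence
\[
2\chi(\cE)=r(k-1)-\sum_{p\in\ell}\ord_p\det\psi .
\]
Suppose that all $p_i$ are real. Since $\delta_i\equiv d-1\pmod 2$, there are no poles unless $k\equiv d-1$. In any case the orders at nonreal points and at $u=\infty$ are nonnegative. Cut the real axis into $s$ intervals, one for each run of signs, at points where $\psi$ is regular and nondegenerate. Across each interval the number of positive eigenvalues of $\psi$ changes by at most $r$. By Lemma \ref{lem:jump}, each interval contributes at most $r$ to $-\sum\ord_p\det\psi$.
\eproof

The next proof shortens the blocks two units at a time. The final lattice has many sections, and Lemma \ref{lem:top} limits how many of them each step can create.

\begin{proposition}\label{prop:low}
If a generic Hermitian $Q$ has a Hermitian linearization of order $N+c$, then $c\ge\eps\omega+2a$.
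\end{proposition}

\pf Take $\cG$ from Lemma \ref{lem:dict}(a), with block sizes $k_1,k_2,\dots$. Put $a_j=\lfloor k_j/2\rfloor$ and $a_*=\sum a_j$. Then $c=2a_*+c_*$, where $c_*$ is the number of blocks of odd size.

If $k\ge2$, then $P\subseteq P^\perp$, and (D2) gives a new self-dual lattice. Each block of size $k$ is replaced by one of size $k-2$, and the other blocks are unchanged. Repeat this until no size exceeds one. We obtain an isotropic submodule $P_*\subseteq V_\ell$ and a self-dual lattice
\[
\cG_*=(\cG\cap P_*^\perp)/(\cG\cap P_*)
\]
with $c_*$ blocks of size one. By (D1), the sheaf $\cG\cap P_*$ is filtered by the duals of the bundles $\cE$ met on the way.

We first show that $c_*\ge\eps\omega$. We may assume that $d$ is even and that there is a real root. By (\ref{delta}) and parity, $\cG_*$ has $k=1$ and $\delta_i=1$ at each real $p_i$. Its bundle $\cE$ is its projection to $V_\ell$ and has rank $c_*$. The dual of $\cE$ with respect to $\psi$ is $\cG_*\cap V_\ell$, where $V_\ell$ now denotes the reduced module. The quotient $\cE/(\cG_*\cap V_\ell)$ is isomorphic to the corresponding quotient on $\Gamma$. So its length, which is $-\ord\det\psi$, is one at the real $p_i$ and zero at all other real points. By Lemmas \ref{lem:jump} and \ref{lem:top}, the number of positive eigenvalues of $\psi$ has the same jumps as $\nu_+$. It lies between $0$ and $c_*$, whence $c_*\ge\omega$.

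It remains to prove $a_*\ge a$ when all roots are real. Lemma \ref{lem:long} gives $a_*\ge e$. For $\cG_*$, (\ref{delta}) and parity give $\delta_i=\eps$ for all $i$, so $\cG_*\cap V_\Gamma=\cF(e-1)$. No subsheaf of $\cG$ has a nonzero section. Therefore
\[
\tfrac12ne(e+1)=h^0(\cF(e-1))\le h^0(\cG_*)\le h^1(\cG\cap P_*)=-\chi(\cG\cap P_*)=\sum\chi(\cE).
\]
Apply Lemma \ref{lem:top} to each term and collect the contributions of each original block. A block with $k_j=2a_j+\eps$ contributes $a_j(a_j+s+\eps)$ to the bound for $2\sum\chi(\cE)$. A block of the other parity contributes $a_j(a_j+1-\eps)$, which is no larger because $s\ge1$. Thus
\[
ne(e+1)\le\sum a_j(a_j+s+\eps)\le a_*(a_*+s+\eps),
\]
and $a_*$ satisfies (\ref{defa}).
\eproof

\subsection{Construction of Hermitian linearizations}

Let $Q$ be generic and Hermitian. By Lemma \ref{lem:dict}(b), we need an integral lattice without cohomology for which $V_\ell$ has length $\eps\omega+2a$. We begin with the case $a=0$.

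\begin{proposition}\label{prop:a0}
If $\det Q_d$ has a nonreal root, or if $d=2$, then $Q$ has a Hermitian linearization of order $N+\eps\omega$.
\end{proposition}

\pf Let $d$ be odd and let $p$ be a nonreal root. Put $D=(e-1)\sum p_i+r(p-\bar p)$. By (\ref{dualF}), the sheaf $\cF(D)$ is self-dual and has $\chi=0$. By (G4) it has no cohomology for some $r$.

Let $d$ be even. Take $D=\sum b_ip_i$ with $b_i=e$ at the real roots, and with coefficients $e$ and $e-1$ at the two points of each conjugate pair. Let $I$ be the set of real roots with $\sigma_i=1$; it contains half of the real roots. By (\ref{dualF}), $\chi(\cF(D-\sum_Ip_i))=0$. If there is a nonreal root $p$, then (G4) lets us add a multiple of $p-\bar p$ to $D$ so that
\begin{equation}\label{van}
H^0\Big(\cF\big(D-\textstyle\sum_Ip_i\big)\Big)=0 .
\end{equation}
If $d=2$ and all roots are real, then $D=0$ and (\ref{van}) follows from (G2).

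For $1\le l\le\omega$, say that a real root has class $l$ if $\nu_+-\min\nu_+$ passes between $l-1$ and $l$ there. Each class has an even number $2m_l>0$ of roots, and their signs alternate. Choose a real binary form $\pi_l$ of degree $2m_l$ with these roots and with $\operatorname{sign}\pi_l'(u_i)=\sigma_i$. Let $V_\ell$ be the generic stalk of $\bigoplus_l\cO_\ell(m_l-1)$, with the form $\sum_l f_l\bar g_l/(z\pi_l)$.

Define $\cG\subseteq\cF(D)\oplus\bigoplus_l\cO_\ell(m_l-1)$ by one condition at each real root. If $p_i$ has class $l$, a section $(\alpha t^{-e}\xi_i,f_1,\dots,f_\omega)$ must satisfy
\[
\alpha(p_i)=w_if_l(p_i),\qquad\mbox{where}\quad |w_i|^2\,\frac{\gamma_i(p_i)}{q'(u_i)}=\frac1{\pi_l'(u_i)} .
\]
Such numbers $w_i$ exist by (\ref{sign}), and their arguments are free. The lattice is integral at the real roots by (\ref{local}) and (D3), and elsewhere by (\ref{dualF}). Also $\chi(\cG)=|I|+\sum m_l-2|I|=0$.

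The space $H^0(\cG)$ is the kernel of a matrix that depends polynomially on $(w_i)$. This kernel is zero if we put $w_i=0$ on $I$ and $w_i=1$ off $I$. Indeed, the first component then vanishes by (\ref{van}), after which each $f_l$ has $m_l$ zeros and vanishes too. A product of circles is Zariski dense, so the kernel is also zero for some $(w_i)$ with the prescribed moduli.
\eproof

When all roots are real and $d\ge3$, we attach one long block to $\Gamma$, to high order, at every $p_i$. The following lemma will remove the cohomology.

Call an $r$-dimensional subspace of $\C^N$ \emph{uniform} if any $r$ coordinates are linearly independent on it. If $r\le N/2$, each nonzero vector of such a subspace has more than $N/2$ nonzero entries. If $r\ge N/2$, the same is true of its annihilator. For a subspace $U$ of the algebra $\cA=(\C[t]/t^k)^N$, let $\gr_jU$ be the image of $U\cap t^j\cA$ in $t^j\cA/t^{j+1}\cA=\C^N$.

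\begin{lemma}\label{lem:trans}
Let $U,W\subseteq\cA$ be subspaces. Suppose that for $0\le j<k$:
\begin{enumerate}
\item[(i)] one of $\gr_jU,\gr_jW$ is uniform of dimension at most $N/2$, and one of them, possibly the same, is uniform of dimension at least $N/2$;
\item[(ii)] $\sum_{i=j}^{k-1}(\dim\gr_iU+\dim\gr_iW-N)\le0$.
\end{enumerate}
Then $U\cap wW=0$ for all $w$ in a nonempty Zariski open set of units of $\cA$.
\end{lemma}

\pf We use induction on $k$, the case $k=0$ being trivial. Applied to $t\cA$, the induction hypothesis gives $U\cap wW\cap t\cA=0$ for general $w$. Choose such a $w$ that also minimizes $\dim(U\cap wW)$, and replace $W$ by $wW$. This preserves (i) and (ii).

Suppose that $0\ne x\in U\cap W$. Then $x\notin t\cA$, so by (i) its constant term $x_0$ has more than $N/2$ nonzero entries. For $y\in\cA$, consider the maps $W\to\cA/U$ given by multiplication by $1+\tau y$. Their rank is locally maximal at $\tau=0$, so the derivative there sends the kernel into the image. Thus $yx\in U+W$ for every $y\in\cA$.

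By (ii), $\dim U+\dim W\le\dim\cA$. As $U\cap W\ne0$, some nonzero functional $\Lambda$ vanishes on $U+W$. Let $j$ be the largest index with $\Lambda(t^j\cA)\ne0$. Then $\Lambda$ induces a nonzero vector $\Lambda_0\in\C^N$ that annihilates $\gr_jU$ and $\gr_jW$. By (i) it has more than $N/2$ nonzero entries. Take for $y$ the product of $t^j$ and the $i$th unit vector. Then $\Lambda(yx)=0$ says $(\Lambda_0)_i(x_0)_i=0$. This holds for all $i$, which is impossible.
\eproof

\begin{proposition}\label{prop:a1}
If $d\ge3$ and all roots of $\det Q_d$ are real, then $Q$ has a Hermitian linearization of order $N+\eps\omega+2a$.
\end{proposition}

\pf Here $a\ge e\ge1$. Define the integers
\[
h=\tfrac12ne(e+1),\qquad k=2a+\eps,\qquad \rho=\tfrac12(s+k-3),\qquad b=a+e+\eps-1 .
\]
Then $2b+3-d=k$ and $d-2\le b<k$.

\smallskip
\emph{Step 1: dimensions.} We have $\sum_{j=0}^{a-1}(\rho+1-j)=\frac12a(a+s+\eps)\ge h$. Hence we can choose integers $c_0\ge\dots\ge c_{a-1}\ge0$, with $c_0-c_{a-1}\le1$, such that the numbers
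\[
\kappa_j=\rho+1-j-c_j\qquad(0\le j<a)
\]
have sum $h$. They decrease in steps of $0$ or $1$, so each lies within $(a-1)/2$ of their mean $h/a$.

We have $a(a-1)\le2h$. This is clear if $a=e$, and it follows from the minimality of $a$ if $a>e$. In both cases $a-1\le ne$. Also $h/a\le n(e+1)/2$. Consequently
\begin{equation}\label{kappa}
0\le\kappa_j\le\tfrac12n(2e+1)\le N/2\qquad(0\le j<a).
\end{equation}
Extend the sequence $c_j$ to $0\le j<k$ by the rule $c_{k-1-j}=-c_j$. It remains nonincreasing.

\smallskip
\emph{Step 2: the module $V_\ell$.} Choose a point $y$ in each of the $N-s$ intervals $(u_i,u_{i+1})$ with $\sigma_i=\sigma_{i+1}$, and call this common sign $\sigma(y)$. Let $\phi$ be a real binary form of degree $N-s$ with these roots. The derivative of $\phi q$ alternates in sign along the roots of $\phi q$ on $\ell$. We can therefore fix the sign of $\phi$ so that
\begin{equation}\label{phi}
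\operatorname{sign}(\phi q)'(u_i)=\sigma_i,\qquad \operatorname{sign}(\phi q)'(y)=-\sigma(y).
\end{equation}

For even $d$, give $y$ the level $\nu_+(y)-\min\nu_+\in\{1,\dots,\omega-1\}$. The points of level $l$ mark the passages of $\nu_+-\min\nu_+$ between $l-1$ and $l+1$. So there is an even number $2m_l>0$ of them, and their signs alternate. Choose a real binary form $\phi_l$ of degree $2m_l$ with these roots and with $\operatorname{sign}\phi_l'(y)=\sigma(y)$.

Let $V_\ell$ be the generic stalk of
\begin{equation}\label{model}
\cO(\rho)/z^k\cO(\rho-k)\ \oplus\ \bigoplus_{l=1}^{\omega-1}\cO_\ell(m_l-1),
\end{equation}
with the form
\[
\frac{f\bar g\,\phi}{z^kq}+\sum_l\frac{f_l\bar g_l}{z\,\phi_l}.
\]
For odd $d$ the terms indexed by $l$ are omitted. Each term of the form has degree $-3$, and $V_\ell$ has length $2a+\eps\omega$. We call the first summand \emph{long} and the others \emph{short}. Their generators in the chart $\mu=1$ are written $\mathbf 1$ and $\mathbf 1_l$.

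\smallskip
\emph{Step 3: a sheaf supported on $\ell$.} Let $\cT\subset V_\ell$ be the sheaf (\ref{model}) with the following two changes.

At $(1:0:0)$, the long summand is replaced by the module generated by $\lam^\rho(z/\lam)^j(\mu/\lam)^{c_j}$, $0\le j<k$. It is integral, because $c_i+c_j\ge0$ whenever $i+j<k$.

At a root $y$ of $\phi$, for odd $d$, we adjoin the generator $\mathbf g=(t^a/\phi)\mathbf 1$. For even $d$ and $y$ of level $l$, we replace the generator $\mathbf 1_l$ by
\[
\mathbf g=(t^a/\phi)\mathbf 1+\zeta_y\mathbf 1_l,\qquad \zeta_y^2=-\phi_l'(y)/(\phi q)'(y).
\]
The number $\zeta_y$ is real and nonzero by (\ref{phi}). In both cases $\langle\mathbf g,\mathbf 1\rangle=t^{a-k}/q$ is integral at $y$. For odd $d$ we have $\langle\mathbf g,\mathbf g\rangle=0$. For even $d$ we have
\[
\langle\mathbf g,\mathbf g\rangle=\frac1t\Big(\frac1{\phi q}+\frac{\zeta_y^2}{\phi_l}\Big)\Big|_\ell ,
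\]
and the poles at $y$ cancel. Thus $\cT$ is integral except at the $p_i$.

Let $\cT_j\subseteq\cT$ consist of the sections whose long component is divisible by $t^j$ and, if $j>a$, whose short components vanish. The quotients $\cT_j/\cT_{j+1}$ are vector bundles on $\ell$. From the local generators, their global sections are the following, where $g$ and $g_l$ are polynomials in $u$.
\begin{itemize}
\item For $j<a$, they are $t^jg$ with $\deg g<\kappa_j$.
\item For $j\ge k-a$, they are $t^jg/\phi$ with $\deg g<\rho+1-j-c_j+N-s=N-\kappa_{k-1-j}$.
\item For even $d$ and $j=a$, they are $(t^ag/\phi,g_1,\dots,g_{\omega-1})$ with $\deg g<N-s/2$, $\deg g_l<m_l$, and $g_l(y)=\zeta_yg(y)$ at each $y$ of level $l$.
\end{itemize}
In the first two cases the quotient is a line bundle of degree at least $-1$, so $H^1=0$. In the third case the $N-s$ conditions are independent already on $g$. So again $H^1=0$, and $h^0=N/2$. In every case a section is determined by the values $g(u_1),\dots,g(u_N)$, since $\deg g<N$ and $g=0$ forces all $g_l=0$. Filtering $\cT$ also gives $H^1(\cT_j)=0$ for all $j$.

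\smallskip
\emph{Step 4: gluing.} Identify $\cA=(\C[t]/t^k)^N$ with $\bigoplus_i\cO_{p_i}/(q,t^k)$. Map $\cF(b)$ onto $\cA$ by $\alpha t^{-b}\xi_i\mapsto\alpha$, and map $\cT$ onto $\cA$ by taking the long component $f$. For a unit $w=(w_i)$ of $\cA$, define
\[
\cG=\ker\big(\cF(b)\oplus\cT\to\cA\big),\qquad\mbox{the map being }\alpha-wf .
\]
By (\ref{local}) and (D3), the lattice $\cG$ is integral if $w_i\bar w_i\gamma_i=\phi$ in $\C[t]/t^k$ for all $i$. By (\ref{sign}) and (\ref{phi}), $\phi/\gamma_i$ is positive at $p_i$. So we may take
\[
w_i=\sqrt{\phi/\gamma_i}\,\exp\big(\sqrt{-1}\,\beta_i\big),\qquad \beta_i\in\R[t]/t^k\ \mbox{ arbitrary}.
\]
These units are Zariski dense in $\cA$, because a polynomial in $w$ that vanishes for all real $\beta_i$ vanishes for all complex $\beta_i$.

\smallskip
\emph{Step 5: cohomology.} Let $U$ and $W$ be the images of $H^0(\cF(b))$ and $H^0(\cT)$ in $\cA$. The first map is injective because $b<k$, and the second by Step 3. We check the hypotheses of Lemma \ref{lem:trans}.

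The space $\gr_jU$ consists of the values at the $p_i$ of the sections of $\cF(b-j)$. Its dimension is $n(b-j+1)$, truncated to $[0,N]$, and it is uniform by (G2). The space $\gr_jW$ is read off from Step 3. It is uniform in the first two cases there, by polynomial interpolation. For each of $U$ and $W$, the dimensions in degrees $j$ and $k-1-j$ add up to $N$. For $j<a$ we have
\[
\dim\gr_jW=\kappa_j\le N/2,\qquad \dim\gr_jU=N-n\max(0,e+1-a+j)\ge N/2 .
\]
For even $d$ we have $\dim\gr_aU=N/2$. Hence (i) holds.

Put $\eta_j=\dim\gr_jU+\dim\gr_jW-N$. The sequence $\eta_0,\dots,\eta_{a-1}$ is nonincreasing. Since $a\ge e$, its sum is $h-n(1+\dots+e)=0$. So its initial partial sums are nonnegative. Together with $\eta_{k-1-j}=-\eta_j$, this gives (ii), and also $\dim U+\dim W=\dim\cA$.

By Lemma \ref{lem:trans}, one of the units in Step 4 satisfies $U\oplus wW=\cA$. We have $H^1(\cT)=0$, and $H^1(\cF(b))=0$ because $b\ge d-2$. Therefore $H^0(\cG)=H^1(\cG)=0$, and Lemma \ref{lem:dict}(b) applies.
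\eproof

Propositions \ref{prop:low}, \ref{prop:a0} and \ref{prop:a1} together prove Theorem \ref{thm:H}.

\subsection{Construction of symmetric linearizations}

In the symmetric case the lower bound is attained by pencils with a fixed block pattern. The next proposition completes the proof of Theorem \ref{thm:S}.

\begin{proposition}
Every $Q$ in a nonempty Zariski open set of complex symmetric polynomials has a symmetric linearization of order $dn+d-1$.
\end{proposition}

\pf Consider the symmetric pencils $L=(L_{ij})_{0\le i,j<d}$ with blocks of order $n+1$, such that $L_{ij}=-I$ for $i+j=d$ and $L_{ij}=0$ for $i+j>d$. The blocks with $i+j<d$ are arbitrary pencils, subject to $L_{ji}=L_{ij}^T$. The trailing matrix $(L_{ij})_{i,j\ge1}$ is block antitriangular and unimodular. Let $S(L)$ be its Schur complement in $L$.

Define a block column $X$ by $X_0=I$ and $X_j=\sum_{i<j}L_{d-j,i}X_i$ for $0<j<d$. Then $\deg X_j\le j$. The first block of $LX$ is $S(L)$ and the others vanish. Hence $\deg S(L)\le d$, and the differential of $S$ is $\dot L\mapsto X^T\dot LX$.

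Let the columns of $Z\in\C^{(n+1)\times n}$ span the hyperplane $v_0+\dots+v_n=0$. The symmetric pencil $(Z\oplus I)^TL(Z\oplus I)$ has order $n+(d-1)(n+1)=dn+d-1$. By block elimination it is a linearization of $Z^TS(L)Z$. It suffices to show that the polynomial map $L\mapsto Z^TS(L)Z$ has a surjective differential at one point.

Let $M=\operatorname{diag}(f_0,\dots,f_n)$, where the $f_\alpha$ are pairwise independent linear forms in $\lam,\mu$. Take $L_{ij}=M$ for $i+j=d-1$ and $L_{ij}=0$ for $i+j<d-1$. Then $X_j=M^j$, and
\[
(X^T\dot LX)_{\alpha\beta}=\sum_{i+j<d}f_\alpha^if_\beta^j\,(\dot L_{ij})_{\alpha\beta}.
\]
For $\alpha<\beta$ the entries $(\dot L_{ij})_{\alpha\beta}$ are independent polynomials of degree at most one. So the sum is an arbitrary polynomial of degree at most $d$. Thus every symmetric polynomial of degree at most $d$ with zero diagonal occurs. On the hyperplane we have $v_\alpha^2=-\sum_{\beta\ne\alpha}v_\alpha v_\beta$. Hence $S\mapsto Z^TSZ$ maps the symmetric matrices with zero diagonal onto all symmetric $n\times n$ matrices.
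\eproof

\section{Structured linearization of two-parameter polynomial eigenvalue problems}

We return to (\ref{pep}). Let $Q_i$ have degree $d_i\ge2$ and order $n_i$, with $d_in_i\ge3$. Let $f_i(\lam,\mu)$ be the determinant of its leading form. A linearization of (\ref{pep}) is a pair of linearizations $L_i=A_i+\lam B_i+\mu C_i$ of the $Q_i$. It leads to the coupled problems $\Delta_1w=\lam\Delta_0w$ and $\Delta_2w=\mu\Delta_0w$, where
\begin{align*}
\Delta_0&=B_1\otimes C_2-C_1\otimes B_2,\\
\Delta_1&=C_1\otimes A_2-A_1\otimes C_2,\\
\Delta_2&=A_1\otimes B_2-B_1\otimes A_2 .
\end{align*}
These matrices are Hermitian, or symmetric, when both pencils are. The linearization is called \emph{nonsingular} if $\Delta_0$ is invertible. The linearizations constructed in \cite{Adh} are singular. We can now say when structure forces this.

\begin{theorem}
Let $Q_1,Q_2$ be generic, with $d_i\ge2$ and $d_in_i\ge3$, and let $f_1,f_2$ have no common root.
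\begin{enumerate}
\item[(a)] If $Q_1,Q_2$ are symmetric, then every symmetric linearization of (\ref{pep}) is singular.
\item[(b)] If $Q_1,Q_2$ are Hermitian, then (\ref{pep}) has a nonsingular Hermitian linearization if and only if, for each $i$, either $d_i$ is odd and $f_i$ has a nonreal root, or $d_i$ is even and $f_i$ has no real root.
\end{enumerate}
\end{theorem}

\pf We recall that $\Delta_0$ is singular exactly when the binary forms $\det(\lam B_i+\mu C_i)$, $i=1,2$, have a common root. To see this, note that an invertible linear change of $(\lam,\mu)$ only scales $\Delta_0$. If there is a common root, we may assume that $B_1,B_2$ have null vectors, and $\Delta_0$ annihilates their tensor product. Otherwise we may assume that $B_1,B_2$ are invertible. The eigenvalues of $(B_1\otimes B_2)^{-1}\Delta_0$ are then the differences between those of $B_2^{-1}C_2$ and $B_1^{-1}C_1$, and none is zero.

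If $L_i$ has order greater than $d_in_i$, then $\det(\lam B_i+\mu C_i)$ vanishes identically. If it has order $d_in_i$, this determinant is a nonzero multiple of $f_i$. So the linearization is nonsingular exactly when both orders equal $d_in_i$. Part (a) now follows from Lemmas \ref{lem:dict} and \ref{lem:long}. Part (b) follows from Theorem \ref{thm:H}, since the stated condition is equivalent to $\eps\omega=a=0$.
\eproof

\section{Conclusions}

For $d\ge2$ and $dn\ge3$ we have found the exact smallest order of a structured linearization of almost every Hermitian, and almost every complex symmetric, two-parameter matrix polynomial. This also decides when a generic structured eigenvalue problem has a nonsingular structured linearization. Theorem \ref{thm:H} applies to almost every real symmetric polynomial, but the pencils it produces may be complex. For real symmetric pencils it gives only a lower bound, and we leave their smallest order open. We have not treated nongeneric polynomials or the conditioning of the smallest linearizations.

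\appendix
\section{Appendix}

The first lemma is a cancellation result of a known type; compare \cite{War}. We include a proof for the sizes needed here.

\begin{lemma}\label{lem:fit}
Let $L$ and $Q$ be square matrices over $R=\C[\lam,\mu]$, of orders $m$ and $n$, with nonzero determinants and isomorphic cokernels. If $m\ge n+2$, then $L$ is unimodularly equivalent to $Q\oplus I_{m-n}$.
\end{lemma}

\pf Let $\pi:R^m\to M$ and $\pi_0:R^n\to M$ be the maps onto the common cokernel. Choose $\Phi$ with $\pi\Phi=\pi_0$. Fix $p\in\C^2$ and let $r\le n$ be the corank of $L(p)$. As $Y$ runs through $\C^{m\times n}$, the matrix $\Phi(p)+L(p)Y$ restricts to an arbitrary map from $\ker\pi_0(p)$ to the range of $L(p)$. These spaces have dimensions $n-r$ and $m-r$, and the matrix is injective exactly when its restriction is. So injectivity fails in codimension at least $m-n+1\ge3$. Since $p$ varies in dimension two, some $\Phi+LY$ is injective at every $p$. Replace $\Phi$ by this matrix.

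The cokernel of $\Phi$ is now projective, hence free by the Quillen--Suslin theorem. Thus there is a unimodular matrix $[\Phi\ \Psi]$. As $\pi_0$ is onto, column operations make $\pi\Psi=0$. The injective maps $L$ and $[\Phi\ \Psi](Q\oplus I)$ then both have image $\ker\pi$. They therefore differ by a unimodular right factor.
\eproof

\begin{proposition}\label{prop:gen}
Let $N\ge3$. Almost every Hermitian, almost every real symmetric and almost every complex symmetric $Q$ is generic.
\end{proposition}

\pf Among all matrices, and among symmetric matrices, the determinant hypersurface is smooth outside a set of codimension at least three in the ambient space. Evaluation of $Q$ at a point is surjective. So by Bertini's theorem $\Gamma$ is smooth for $Q$ in a nonempty Zariski open set. Hermitian polynomials are Zariski dense among all polynomials, and real symmetric ones among symmetric ones. Hence $\Gamma$ is smooth for almost every $Q$ in each of the three classes.

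Fix such a $Q$ and let the line $\ell$ vary. Let $\Omega$ be the variety of transversal lines together with an ordering $p_1,\dots,p_N$ of their points on $\Gamma$. The monodromy group of a general line section is the full symmetric group \cite[Chapter III, \S1]{ACGH}, so $\Omega$ is irreducible.

For $0\le j<d$, evaluation of $H^0(\cF(j))$ at all the $p_i$ has rank $h^0(\cF(j))-h^0(\cF(j-1))=n(j+1)$. So some $n(j+1)$ of the points impose independent conditions. This is an open property. By irreducibility it holds for every such subset when $\ell$ is general, which is (G2).

Let $(r_i)$ be a nonzero integer vector with sum zero, and let $B$ be a proper algebraic subgroup of the Jacobian of $\Gamma$. Suppose that $\sum r_ip_i\in B$ on all of $\Omega$. Exchanging two points with $r_i\ne r_j$ shows that $(r_i-r_j)(p-\tilde p)\in B$ for all $p,\tilde p\in\Gamma$. These classes generate the Jacobian, a contradiction.

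There are only countably many choices of $(r_i)$ and $B$. Hence, for $\ell$ outside countably many proper subvarieties, each nonzero divisor of degree zero on the $p_i$ generates a Zariski dense subgroup of the Jacobian. This gives (G3), since the genus is positive. It gives (G4) because, among line bundles with $\chi=0$, those without sections form a nonempty Zariski open set.

Almost every real line avoids the exceptional subvarieties. So $Q\circ g$ is generic for almost every $g\in GL_3(\R)$. By semicontinuity the generic polynomials form a Borel set, and $GL_3(\R)$ acts linearly on each of the three classes. The assertion now follows from Fubini's theorem.
\eproof

\end{document}
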